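\documentclass[prd, onecolumn, nofootinbib]{revtex4-2}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lb}{\bar{\Lambda}}

\begin{document}

\title{Precision Requirements for Hierarchical Bayesian Inference\\ from Normalized Monte Carlo Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Population likelihoods for catalogs of $N$ events are usually assembled from one Monte Carlo sum per event and one more over simulated signals.
Essick and Farr showed that the Monte Carlo variance of log-likelihood differences, averaged over the posterior, stays small with a fixed number of samples per event and $\mathcal{O}(N)$ simulated signals.
We give a short proof of this result.
Once every weight is divided by its mean, the linearized variance that they compute is the variance of an ordinary sample average, and the scaling follows with no covariance integrals or series expansions.
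A further elementary inequality, which uses only second moments, extends the bound to the exact variance at every sample size.
We also show that linear growth in the number of simulated signals is necessary, and we give an example in which the variance is small but the posterior is biased.
\end{abstract}

\maketitle

%--------------------------------------------------------------------

\section{Introduction}

Catalogs of gravitational-wave detections constrain the population of their sources through a hierarchical likelihood.
That likelihood contains one integral for each of the $N$ events and one for the sensitivity of the survey.
In practice, the former are estimated by reweighting $m_i$ posterior samples per event, and the latter by reweighting $M$ simulated signals (injections).
The cost of the analysis therefore depends on how quickly $m_i$ and $M$ must grow with $N$.

Farr~\cite{Farr2019} obtained the requirement $M \propto N$ from a Gaussian model of the error in the selection function.
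Essick and Farr~\cite{EssickFarr2022} treated all the sums together.
Their main result is that the variance of log-likelihood differences, averaged over the posterior, is controlled by $M \propto N$ and constant $m_i$.
They linearize each logarithm and compute the covariance of each estimator at two points in parameter space, with a separate calculation for the binomially distributed number of found injections.
They then expand both covariances in the separation between the points and check that the two lowest orders cancel.
Ref.~\cite{Talbot2023} tested the scaling numerically and found faster growth for realistic models with small catalogs.
Ref.~\cite{Heinzel2025}, which also works with linearized covariances, confirmed it asymptotically and studied the accompanying bias.

In short, we find that the calculation reduces to one line if the weights at the two points are normalized and subtracted \emph{before} any moment is taken.
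The ingredients are familiar.
Counting missed injections as samples of weight zero is explicit in Ref.~\cite{Heinzel2025}, and the mean square difference of normalized weights is the standard asymptotic error for a ratio of normalizing constants~\cite{Chen1997}.
The same point of view lets us remove the linearization, which is a large-sample approximation and so needs justification when $m_i$ is held fixed.

Sec.~\ref{sec:formalism} writes all $N+1$ sums in a common form.
Sec.~\ref{sec:requirements} states and proves the result of Ref.~\cite{EssickFarr2022}, and that proof is complete before the first subsection.
The rest of the paper goes beyond it.
The subsections treat the exact variance, a matching lower bound, and the assumptions.
Sec.~\ref{sec:bias} shows what a variance criterion cannot guarantee, and Sec.~\ref{sec:discussion} summarizes.

%--------------------------------------------------------------------

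\section{Formalism}
\label{sec:formalism}

We adopt the model of Ref.~\cite{EssickFarr2022}.
Sources with parameters $\theta$ follow a Poisson process with rate density $\mathcal{R}\,p(\theta|\Lambda)$, and we observe data $\{D_i\}$ for $N$ of them.
The single-event evidences and the selection function are
\begin{equation}
    \mathcal{Z}_i(\Lambda) = \int d\theta\, p(\theta|\Lambda)\, p(D_i|\theta),
    \qquad
    \mathcal{E}(\Lambda) = \int d\theta\, p(\theta|\Lambda)\, P(\mathrm{det}|\theta).
\end{equation}
Integrating over the rate with the prior $p(\mathcal{R}) \propto \mathcal{R}^{n-1}e^{-\mathcal{R}/r}$, where $n \geq 0$ and $0 < r \leq \infty$, gives
\begin{equation} \label{eq:likelihood}
    p(\{D_i\}|\Lambda) \propto \left(\mathcal{E} + r^{-1}\right)^{-(N+n)} \prod_{i=1}^N \mathcal{Z}_i .
\end{equation}
For event $i$ we have $m_i$ samples from a reference posterior $p(\theta|D_i,\Lambda_0)$.
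We also have $M$ injections from $p(\theta|\mathrm{draw})$, each labeled found or missed.
All draws are independent, and the reference distributions cover the populations under consideration.
Unless stated otherwise, $\E$ and $\Var$ refer to these draws with the data held fixed.

\subsection{The Likelihood as a Product of Averages}

Give the injections the index $k=0$, with $m_0 = M$, and define the weights
\begin{equation}
    w_0(\Lambda) = \frac{1}{r} + \mathbf{1}_\mathrm{found}\,\frac{p(\theta|\Lambda)}{p(\theta|\mathrm{draw})},
    \qquad
    w_i(\Lambda) = \frac{p(\theta|\Lambda)}{p(\theta|\Lambda_0)} \quad (1 \leq i \leq N).
\end{equation}
Their means $W_k = \E[w_k]$, which we take to be positive, are $W_0 = \mathcal{E} + r^{-1}$ and $W_i = \mathcal{Z}_i/p(D_i|\Lambda_0)$.
Eq.~\ref{eq:likelihood} is thus proportional to $\prod_k W_k^{\gamma_k}$, with $\gamma_0 = -(N+n)$ and $\gamma_i = 1$.
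The usual point estimate $\hat{p}$ of the likelihood replaces each $W_k$ by the sample average $\hat{W}_k$ of its $m_k$ weights.

Finally, define the normalized weights and their sample averages,
\begin{equation}
    u_k(\Lambda) = \frac{w_k(\Lambda)}{W_k(\Lambda)},
    \qquad
    U_k(\Lambda) = \frac{\hat{W}_k(\Lambda)}{W_k(\Lambda)}.
\end{equation}
Each $U_k$ is an average of $m_k$ independent and identically distributed (i.i.d.) nonnegative terms whose mean is one for every $\Lambda$.

%--------------------------------------------------------------------

\section{General Precision Requirements}
\label{sec:requirements}

Let $\Lb$ be the mean of the exact posterior.
We write $\Delta f = f(\Lambda) - f(\Lb)$ for any function $f$, and $\delta = |\Lambda - \Lb|$.
The criterion for precise inference in Ref.~\cite{EssickFarr2022} is
\begin{equation} \label{eq:criterion}
    \mathcal{V} \equiv \int d\Lambda\, p(\Lambda|\{D_i\})\, \Var[\Delta \ln \hat{p}] \ll 1 .
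\end{equation}
Because the sample sets are independent and the $W_k$ are not random,
\begin{equation} \label{eq:decomposition}
    \Var[\Delta \ln \hat{p}] = \sum_{k=0}^N \gamma_k^2\, \Var[\Delta \ln U_k].
\end{equation}
Ref.~\cite{EssickFarr2022} evaluates this by linear propagation of errors, replacing $\Var[\Delta \ln U_k]$ with
\begin{equation} \label{eq:linearized}
    s_k^2 \equiv \frac{\Var[\hat{W}_k(\Lambda)]}{W_k(\Lambda)^2}
    + \frac{\Var[\hat{W}_k(\Lb)]}{W_k(\Lb)^2}
    - \frac{2\,\Cov[\hat{W}_k(\Lambda), \hat{W}_k(\Lb)]}{W_k(\Lambda)\,W_k(\Lb)} ,
\end{equation}
which presumes that the weights have finite variance.
We denote the resulting versions of Eqs.~\ref{eq:criterion} and~\ref{eq:decomposition} by $\mathcal{V}_\mathrm{lin}$ and $\Var_\mathrm{lin}$.

That work assumes that the population depends smoothly on $\Lambda$ and that the covariance of the exact posterior is of order $1/N$.
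We use the same two assumptions in the following form.
For all $\Lambda$ in a set $S$ that contains $\Lb$ and the support of the posterior,
\begin{equation} \label{eq:smooth}
    \E[(\Delta u_k)^2] \leq a_k\, \delta^2 ,
\end{equation}
and
\begin{equation} \label{eq:width}
    \sigma^2 \equiv \int d\Lambda\, p(\Lambda|\{D_i\})\, \delta^2 \leq \frac{B}{N}.
\end{equation}
Eq.~\ref{eq:smooth} holds near $\Lb$ whenever the weights have a first derivative there in mean square.
See Sec.~\ref{sec:toy} for explicit constants.

\medskip
\noindent\textbf{Main result.}
\emph{Under Eqs.~\ref{eq:smooth} and~\ref{eq:width}, for all $N$, $M$, $m_i \geq 1$ and all $\Lambda \in S$,}
\begin{align}
    \Var_\mathrm{lin}[\Delta \ln \hat{p}] & \leq \left( \frac{(N+n)^2 a_0}{M} + \sum_{i=1}^N \frac{a_i}{m_i} \right) \delta^2 , \label{eq:pointwise} \\
    \mathcal{V}_\mathrm{lin} & \leq \left( \frac{(N+n)^2 a_0}{M} + \sum_{i=1}^N \frac{a_i}{m_i} \right) \frac{B}{N} . \label{eq:main}
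\end{align}

\noindent\emph{Proof.}
The right side of Eq.~\ref{eq:linearized} is the variance of $U_k(\Lambda) - U_k(\Lb)$.
This difference is an average of $m_k$ i.i.d.\ copies of $\Delta u_k$, which has mean $1-1=0$.
Hence
\begin{equation} \label{eq:identity}
    s_k^2 = \Var[\Delta U_k] = \frac{\E[(\Delta u_k)^2]}{m_k} \leq \frac{a_k\,\delta^2}{m_k}.
\end{equation}
Multiplying by $\gamma_k^2$ and summing gives Eq.~\ref{eq:pointwise}.
Averaging over the posterior gives Eq.~\ref{eq:main}.
\hfill$\square$
\medskip

These are the two scaling relations of Ref.~\cite{EssickFarr2022}, with explicit constants.
The $\mathcal{O}$ notation used there treats the constants as independent of the catalog size.
We only need $a_0 \leq C$ and $N^{-1}\sum_i a_i \leq C$.
Then $\mathcal{V}_\mathrm{lin} \leq \epsilon$ as soon as
\begin{equation} \label{eq:requirements}
    m_i \geq \frac{2BC}{\epsilon}
    \qquad \text{and} \qquad
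    M \geq \frac{2BC}{\epsilon}\,\frac{(N+n)^2}{N} .
\end{equation}
That is, a constant number of samples per event and $\mathcal{O}(N)$ injections suffice.
At a fixed separation $\delta$, Eq.~\ref{eq:pointwise} instead gives the more expensive sufficient conditions $m_i \propto N$ and $M \propto N^2$, which also appear in Ref.~\cite{EssickFarr2022}.

\subsection{Variance without Linearization}
\label{sec:exact}

For the exact variance, we also assume that throughout $S$
\begin{equation} \label{eq:extra}
    \E[u_k^2] \leq \kappa_k ,
    \qquad
    \E[(\Delta \ln u_k)^2] \leq b_k\, \delta^2 .
\end{equation}
The first condition bounds variances that already appear in Eq.~\ref{eq:linearized}.
Some condition like the second is unavoidable, because $\Delta \ln U_k = \Delta \ln u_k$ when $m_k = 1$.

When $r = \infty$, a missed injection has zero weight at both points, and all the injections may be missed.
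We set $\Delta \ln u_k = 0$ when a weight vanishes at both points, and likewise for $\Delta \ln U_k$.\footnote{
One may instead condition on no sum vanishing, which preserves the independence of the sample sets.
The Cauchy--Schwarz inequality gives $P(u_k > 0) \geq 1/\kappa_k$, so sum $k$ vanishes with probability at most $e^{-m_k/\kappa_k}$.
Conditioning therefore multiplies the bound in Eq.~\ref{eq:exact} by at most $(1 - e^{-m_k/\kappa_k})^{-1}$, which is less than $2$ once $m_k \geq \kappa_k$.
}
By Eq.~\ref{eq:extra}, the probability that a weight vanishes at exactly one of the points is zero.

Appendix~\ref{sec:upper} shows that, for every $m_k \geq 1$,
\begin{equation} \label{eq:exact}
    \E[(\Delta \ln U_k)^2]
    \leq \left( \frac{4a_k}{m_k} + 3\, b_k\, m_k\, e^{-m_k/(8\kappa_k)} \right) \delta^2
    \leq \frac{c_k\,\delta^2}{m_k},
    \qquad
    c_k \equiv 4a_k + 104\,\kappa_k^2\, b_k .
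\end{equation}
A variance is at most the corresponding second moment, so we may insert this into Eq.~\ref{eq:decomposition}.
\emph{Eqs.~\ref{eq:pointwise}, \ref{eq:main}, and~\ref{eq:requirements} therefore hold for the exact variance and for $\mathcal{V}$ itself, with $c_k$ in place of $a_k$.}

\subsection{Necessary Number of Injections}
\label{sec:necessary}

Suppose in addition that $\E|\Delta u_0| \geq \alpha\,\delta$ on $S$ for some $\alpha > 0$.
For $r=\infty$, the left side is the $L^1$ distance between the distributions of detected sources under $\Lambda$ and $\Lb$, so this says that the detected population responds to $\Lambda$ at first order.
Keeping only the term $k=0$ in Eq.~\ref{eq:decomposition}, we obtain
\begin{equation} \label{eq:necessary}
    \mathcal{V}_\mathrm{lin} \geq \alpha^2\, \frac{(N+n)^2 \sigma^2}{M},
    \qquad
    \mathcal{V} \geq \frac{\alpha^4}{64\,a_0}\, \frac{(N+n)^2 \sigma^2}{M}
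\end{equation}
from the equality in Eq.~\ref{eq:identity} and from Appendix~\ref{sec:lower}, respectively.
If $N\sigma^2$ stays away from zero, neither quantity can remain bounded unless $M$ grows at least linearly with $N$.

\subsection{Smooth Populations and the Gaussian Toy Model}
\label{sec:toy}

Suppose that $S$ is convex and the weights and their means are continuously differentiable in $\Lambda$.
Integrating along the segment from $\Lb$ to $\Lambda$ and applying the Cauchy--Schwarz inequality shows that we may take
\begin{equation}
    a_k = \sup_S \E\left[|\nabla u_k|^2\right],
    \qquad
    b_k = \sup_S \E\left[|\nabla \ln u_k|^2\right].
\end{equation}
For $b_k$, we require that the set of samples with zero weight be independent of $\Lambda$, and these samples contribute zero.
The constants can be chosen uniformly in $r$.
Indeed, writing $\|\cdot\|$ for the root mean square,
\begin{equation}
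    \|u_0\|^2 = 1 + \frac{\Var[w_0]}{W_0^2},
    \qquad
    \|\nabla u_0\| \leq \frac{\|\nabla w_0\| + \|u_0\|\,|\nabla W_0|}{W_0},
    \qquad
    \|\nabla \ln u_0\| \leq \left\|\frac{\nabla w_0}{w_0}\right\| + \frac{|\nabla W_0|}{W_0},
\end{equation}
and no right side increases when $r^{-1}$ is added to $w_0$.
This covers the choice $r \sim M$ suggested in Ref.~\cite{EssickFarr2022}.

As an example, take the toy model of that work: a Gaussian population with true parameters $(\mu_\mathrm{pop}, \sigma_\mathrm{pop}) = (0,2)$, observed with Gaussian noise of unit variance and a Gaussian detection probability.
Use a flat reference prior and restrict $\Lambda$ to a small closed ball $S$ around the truth.
The samples $x$ for an event observed at $x_i$ are Gaussian with mean $x_i$ and unit variance, and Gaussian integration gives
\begin{equation}
    \E[u_i^2] = \frac{\sigma_\mathrm{pop}^2+1}{\sigma_\mathrm{pop}\sqrt{\sigma_\mathrm{pop}^2+2}}
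    \exp\left( \frac{(x_i - \mu_\mathrm{pop})^2}{(\sigma_\mathrm{pop}^2+1)(\sigma_\mathrm{pop}^2+2)} \right).
\end{equation}
The exponent is $x_i^2/30$ at the truth.
The components of $\nabla \ln u_i$ are polynomials in $x$ and $x_i$, and reweighting by $u_i^2$ leaves $x$ Gaussian with a mean that is affine in $x_i$.
We may therefore take $b_i$ and $a_i/\kappa_i$ to be polynomials in $x_i$, which gives $c_i \leq \mathrm{const} \times e^{x_i^2/12}$ for small enough $S$.
The detected $x_i$ are Gaussian with variance at most $5$, so this bound has a finite mean over catalogs.
By the law of large numbers, $N^{-1}\sum_i c_i$ is almost surely bounded.
Finally, $c_0$ is finite if the injections come from a Gaussian wider than every population in $S$, because the weights are then bounded and their logarithmic derivatives are polynomials in $x$.

%--------------------------------------------------------------------

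\section{Bias with a Fixed Number of Posterior Samples}
\label{sec:bias}

Ref.~\cite{EssickFarr2022} motivates Eq.~\ref{eq:criterion} by the wish to recover posterior moments.
However, a small variance only says that different Monte Carlo realizations agree with each other.
Simulated likelihoods with a fixed number of draws per observation are known to be inconsistent in general~\cite{Lee1995, Cherief2025}.
We give a small example within the present setting, which shows that the main result cannot be strengthened to a guarantee about moments.

Let $\theta$ and $D$ take the values $\pm 1$, with
\begin{equation}
    p(\theta|\Lambda) = \frac{1 + \Lambda\theta}{2},
    \qquad
    p(D|\theta) = \frac{1 + \theta D/2}{2}.
\end{equation}
Every event is detected, so no injections are needed.
The prior is uniform on $S = [0, 3/4]$, the reference is $\Lambda_0 = 0$, and each event has $m$ samples with average $T_i$.
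Then
\begin{equation}
    W_i = 1 + \Lambda D_i/2, \qquad \hat{W}_i = 1 + \Lambda T_i, \qquad \E[T_i] = D_i/2 .
\end{equation}
The weights lie in $[1/4, 7/4]$ and have derivatives $\pm1$, so Eqs.~\ref{eq:smooth} and~\ref{eq:extra} hold with fixed constants.
The exact log-likelihood has second derivative at most $-N/8$.
The Brascamp--Lieb inequality~\cite{Brascamp1976} states, in one dimension, that a density $e^{-\phi}$ on an interval with $\phi'' \geq c > 0$ has variance at most $1/c$.
Eq.~\ref{eq:width} thus holds with $B=8$, and $\mathcal{V} \leq \mathrm{const}/m$ for every catalog.

Now generate the data with $\Lambda = 1/2$, so that $P(D=1) = 5/8$, and let $\langle\cdot\rangle$ average over both data and samples.
Because $T$ takes finitely many values, $N^{-1}\sum_i \ln \hat{W}_i$ almost surely converges uniformly on $S$ to the strictly concave function $h(\Lambda) = \langle \ln(1+\Lambda T) \rangle$.
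The estimated posterior therefore concentrates at the maximum of $h$.
The function $t/(1+t/2)$ is strictly concave on $[-1,1]$ and $T$ is not determined by $D$, so Jensen's inequality gives
\begin{equation}
    h'(1/2) = \left\langle \frac{T}{1+T/2} \right\rangle
    < \left\langle \frac{D/2}{1+D/4} \right\rangle
    = \frac{5}{8}\cdot\frac{2}{5} - \frac{3}{8}\cdot\frac{2}{3} = 0 .
\end{equation}
The maximum of $h$ lies strictly below $1/2$.
The same argument with $D/2$ in place of $T$ shows that the exact posterior concentrates at $1/2$.
For every fixed $m$, the two posterior means have different limits, while the width of the exact posterior tends to zero.

%--------------------------------------------------------------------

\section{Discussion}
\label{sec:discussion}

We rederived the precision requirements of Ref.~\cite{EssickFarr2022} from the variance of a sample average.
Under the assumptions of Sec.~\ref{sec:requirements}, the following hold for both the linearized and the exact criterion.
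\begin{itemize}
    \item A number of samples per event that does not depend on $N$ is sufficient.
    \item A number of injections proportional to $N$ is sufficient, and it is necessary under the conditions of Sec.~\ref{sec:necessary}.
\end{itemize}
Two choices account for the simplification.
Placing $r^{-1}$ and the detection indicator inside the weight makes the selection function one more average, so it needs no calculation of its own.
Subtracting normalized weights makes the variance the mean of a square that vanishes at $\Lambda = \Lb$, so there are no cancellations to check.

The assumptions can fail.
Populations with sharp, movable edges generally violate Eq.~\ref{eq:smooth}, and poorly constrained parameters need not satisfy Eq.~\ref{eq:width} with a useful $B$.
Moreover, Sec.~\ref{sec:bias} shows that bias must be monitored separately, for example with the diagnostics of Ref.~\cite{Heinzel2025}.
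For simulated maximum likelihood in regular models, it becomes negligible when $m_i/\sqrt{N} \to \infty$~\cite{Lee1995, Cherief2025}.
We have considered only the point estimate, and have not revisited the separate discussion of generative models and marginalized estimators in Ref.~\cite{EssickFarr2022}.

%--------------------------------------------------------------------

%--------------------------------------------------------------------

\appendix

\section{Moments of the Logarithm of a Ratio of Sums}

This appendix proves the two bounds on the exact variance.
We fix one sum, drop the index $k$, and write $u = u_k(\Lambda)$ and $v = u_k(\Lb)$.
These are nonnegative, have mean one, and have second moments at most $\kappa$, so $\kappa \geq 1$.
Let $(u_j, v_j)$, $1 \leq j \leq m$, be i.i.d.\ copies of the pair, with averages $U$ and $V$.
Set
\begin{equation}
    \ell_j = \ln(u_j/v_j), \qquad F = \ln(U/V),
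\end{equation}
with $\ln(0/0) = 0$ as in Sec.~\ref{sec:exact}.

\subsection{Upper Bound}
\label{sec:upper}

We use the smoothness of the logarithm when both averages are at least $1/2$, and otherwise bound the ratio of sums by the most extreme individual ratio.
The latter device is familiar from moment bounds for self-normalized importance sampling~\cite{Doukhan2009, Agapiou2017}; see also Ref.~\cite{Deligiannidis2024}.
Those bounds use moments beyond the second.
We avoid them by combining independence with the exponential lower-tail argument for nonnegative variables~\cite{Maurer2003}.

If $U, V \geq 1/2$, then $|F| \leq 2|U-V|$.
In every case, summing $e^{-L}v_j \leq u_j \leq e^{L}v_j$ with $L = \max_j|\ell_j|$ shows that $F^2 \leq L^2 \leq \sum_j \ell_j^2$.
For any $t>0$, therefore,
\begin{equation} \label{eq:split}
    F^2 \leq 4(U-V)^2 + \sum_{j=1}^m \ell_j^2 \left( \prod_{l=1}^m e^{t(1/2 - u_l)} + \prod_{l=1}^m e^{t(1/2 - v_l)} \right),
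\end{equation}
because one of the products exceeds one whenever $U$ or $V$ is below $1/2$.

Take $t = 1/(2\kappa) \leq 1/2$.
Since $e^{-x} \leq 1 - x + x^2/2$ for $x \geq 0$,
\begin{equation}
    \E\left[e^{t(1/2-u)}\right] \leq e^{t/2}\left(1 - \frac{3t}{4}\right) \leq e^{-t/4},
\end{equation}
and the same holds for $v$.
In the $j$th term of Eq.~\ref{eq:split}, bound the factor with $l=j$ by $e^{t/2}$.
The other $m-1$ factors are independent of $\ell_j$ and of each other.
That term thus has expectation at most $2e^{3t/4}e^{-mt/4}\,\E[\ell_1^2]$.
As $2e^{3/8} < 3$,
\begin{equation}
    \E[F^2] \leq \frac{4}{m}\,\E[(u-v)^2] + 3m\,e^{-m/(8\kappa)}\,\E[\ell_1^2].
\end{equation}
With Eqs.~\ref{eq:smooth} and~\ref{eq:extra}, this is the first inequality in Eq.~\ref{eq:exact}.
The second follows because $3m^2e^{-m/(8\kappa)}$ is largest at $m = 16\kappa$, where it equals $768\kappa^2/e^2 < 104\kappa^2$.

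\subsection{Lower Bound}
\label{sec:lower}

Let $y_j = u_j - v_j$ and $Y = U - V$, all of which have mean zero.
Convexity of $1/x$ gives $|F| \geq 2|Y|/(U+V)$, where we read $0/0$ as zero, and $F$ has the sign of $Y$.
Two applications of the Cauchy--Schwarz inequality, with $\E[U+V] = 2$, give
\begin{equation} \label{eq:cs}
    (\E|Y|)^2 \leq \E\left[\frac{2Y^2}{U+V}\right] \leq \E[YF] = \Cov[Y,F] \leq \left(\Var[Y]\,\Var[F]\right)^{1/2}.
\end{equation}

We bound $\E|Y|$ by the standard symmetrization argument.
For fixed signs $\varepsilon_j$, the sum $\sum_j \varepsilon_j y_j$ is a difference of two partial sums, each of which is a conditional expectation of $mY$.
Its mean absolute value is therefore at most $2m\,\E|Y|$.
Khinchin's inequality~\cite{Szarek1976} states that, for any real numbers $y_j$, the average of $|\sum_j \varepsilon_j y_j|$ over all signs is at least $(\sum_j y_j^2/2)^{1/2}$.
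This in turn is at least $\sum_j |y_j|/\sqrt{2m}$.
Hence $\E|Y| \geq \E|u-v|/\sqrt{8m}$.
Inserting this and $\Var[Y] = \E[(u-v)^2]/m$ into Eq.~\ref{eq:cs} yields
\begin{equation}
    \E[(u-v)^2]\;\Var[F] \geq \frac{(\E|u-v|)^4}{64\,m}.
\end{equation}
For the injections, this gives $\Var[F] \geq \alpha^4\delta^2/(64\,a_0 M)$.
Multiplying by $(N+n)^2$ and averaging over the posterior proves the second bound in Eq.~\ref{eq:necessary}.

\end{document}
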